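# Nearest Neighbour Bandit Algorithms Attain the Optimal Regret Exponent for Every Covariate Distribution

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines how much is lost, in multi-armed bandits with covariates, by not knowing the distribution of the covariates. The mean rewards are Lipschitz on an arbitrary separable metric space, and nothing is assumed about the marginal $\mu$. Let $R_n^*(\mu)$ be the minimax regret of policies designed for $\mu$. We give one anytime nearest neighbour policy whose regret, for every $\mu$ and $n$, is at most a universal constant times $n\sum_{m>n}R_m^*(\mu)/m^2$. Hence every polynomial rate attainable with knowledge of $\mu$ is attained without it. For logarithmic rates no policy can improve on this tail sum, and there is a threshold at regret $n/\log n$, where ignorance of $\mu$ can force linear regret. We also show that the $k$-nearest neighbour UCB algorithm has the optimal regret exponent for every $\mu$ and every margin parameter $\alpha\le1$. Finally, we determine $R_n^*(\mu)$ up to logarithmic factors for every $\mu$ and $n$. The main step is a lower bound that needs no regularity: an optimally tuned partition supplies its own hard instances.

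## 1 Introduction

In a multi-armed bandit problem a learner chooses repeatedly among several arms and sees only the reward of the arm it chose (Lai and Robbins, 1985; Auer et al., 2002a). Often a covariate, such as a patient's record, is revealed before each choice, and the best arm depends on it.

The non-parametric study of this problem began with the consistency theorem of Yang and Zhu (2002). Rigollet and Zeevi (2010) and Perchet and Rigollet (2013) found the minimax regret under a margin condition, for covariates on a cube with a density bounded above and below. Slivkins (2014) gave bounds on metric spaces in terms of covering numbers. Reeve, Mellor and Brown (2018) introduced the $k$-nearest neighbour UCB algorithm ($k$-NN UCB). They assumed that every small ball of radius $r$ centred in the support has mass at least of order $r^d$, and obtained the $d$-dimensional rate, up to logarithms, without knowledge of $d$. Zhao et al. (2024) treated unbounded Euclidean covariates under a tail condition.

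These results suggest that nearest neighbour methods exploit whatever structure the marginal distribution has. They fall short of proving this in three ways. Firstly, their lower bounds concern the worst marginal in a class, and leave open whether a policy tailored to the actual marginal could do much better. Secondly, the exponent $d$ is set by the thinnest part of the support. It can predict nearly linear regret when the truth is close to $\sqrt n$ (Section 6). Thirdly, the usual lower bound places independent bumps on disjoint balls, and it needs a doubling property to ensure that the bumps carry enough mass. The Wasserstein and edit distances which motivated Reeve, Mellor and Brown need not have such a property. This obstacle is real. Concentration of measure can make all Lipschitz functions nearly constant on large sets, even though all sample points are far apart.

The position in supervised learning is similar. Kpotufe (2011) proved a lower bound for regression under a given doubling measure, and Schmidt-Hieber and Zamolodtchikov (2024) obtained local rates on an interval under a local doubling condition. Chaudhuri and Dasgupta (2014) gave distribution dependent bounds for the $k$-NN classifier. For general hypothesis classes, learning under a known marginal (Benedek and Itai, 1991) can be strictly easier than learning under an unknown one (Dudley et al., 1994). For Lipschitz functions under a known log-concave measure, polynomial methods succeed at sample sizes too small for neighbours to be close (Bizeul and Klartag, 2025). Optimality for each individual metric space has been studied when it is the arms that form the space (Kleinberg et al., 2019).

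We remove all assumptions on the marginal and compare with the best policy designed for it. A single nearest neighbour policy matches every polynomial rate up to a constant factor (Theorem 1). The $k$-NN UCB algorithm has the optimal exponent for every marginal and every margin parameter $\alpha\le1$ (Theorem 2), and the argument also applies to $k$-NN regression (Theorem 3). We then characterise the minimax regret for a known marginal at every horizon (Theorem 5), and show that our comparison cannot be improved by any policy (Theorem 6).

## 2 Bandits on a metric space

### 2.1 Notation

Let $(\mathcal X,\rho)$ be a separable metric space with open balls $B(x,r)$. There are $A\ge2$ arms, and $[A]=\{1,\dots,A\}$. Pairs $(X_t,Y_t)\in\mathcal X\times[0,1]^A$ are drawn independently from a distribution $\mathbb P$ with marginal $\mu$ on $\mathcal X$. In round $t$ a policy $\pi$, possibly randomised, sees $X_t$, chooses an arm $\pi_t$ and observes $Y_t^{\pi_t}$.

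Write $f^a(x)=\mathbb E[Y^a\mid X=x]$ and $\Delta^a=\max_b f^b-f^a$. Let $\Delta(x)$ be the smallest positive value among the $\Delta^a(x)$, or zero if there is none. The regret is $\mathbb E\sum_{t\le n}\Delta^{\pi_t}(X_t)$.

We put $L_n=\max\{1,\log n\}$. The letters $c$ and $C$ denote positive constants which may change from line to line, and are universal unless stated otherwise. Integrals are against $\mu$ unless another measure is shown.

### 2.2 Assumptions

**Assumption 1 (Lipschitz assumption).** Each $f^a:\mathcal X\to[0,1]$ is 1-Lipschitz.

This covers any known Hölder condition, since $\lambda\rho^\beta$ is a metric for $0<\beta\le1$.

**Assumption 2 (Margin assumption).** For given $\alpha\ge0$ and $C_\alpha\ge1$, we have $\mu(0<\Delta<\delta)\le C_\alpha\delta^\alpha$ for all $\delta>0$.

Let $R_n(\pi;\mu,\alpha,C_\alpha)$ be the supremum of the regret over all $\mathbb P$ with marginal $\mu$ that satisfy both assumptions. Our benchmark is
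$$R_n^*(\mu,\alpha,C_\alpha)=\inf_\pi R_n(\pi;\mu,\alpha,C_\alpha),$$
where $\pi$ may depend on $\mu$, $n$, $\alpha$ and $C_\alpha$. When $\alpha=0$ the margin assumption is void, and we write $R_n(\pi;\mu)$ and $R_n^*(\mu)$.

For a probability measure $\nu$ and real $t>0$, define the *local radius*
$$s_t(x;\nu)=\min\Big\{1,\ \inf\{r>0:\ t\,r^2\,\nu(B(x,r))\ge A\}\Big\}.$$
It is positive and 1-Lipschitz in $x$. Put $S_t(\mu)=t\int s_t(x;\mu)\,d\mu(x)$. For $\lambda\ge1$ the definition gives $s_t\le\sqrt\lambda\,s_{\lambda t}$, and so
$$S_{\lambda t}(\mu)\ge\sqrt\lambda\,S_t(\mu).\tag{1}$$

We call $\mu$ *finite-dimensional with exponent $\kappa\ge1$* if, for every integer $m\ge2$, some collection of at most $m^\kappa$ balls of radius $1/m$ covers all but $1/m$ of the mass. We do not assume this property. It separates the two cases of Theorem 2.

## 3 Nearest neighbour algorithms

The algorithms in this section use the covariates only through their pairwise distances. They need no information about $\mu$, the margin or the horizon.

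### 3.1 The Voronoi policy

A *design* is a finite, possibly empty, list of pairs $(z_j,w_j)\in\mathcal X\times(0,\infty)$. Its *uncertainty* and *exploration cost* are
$$u(x)=\min\Big\{1,\ \min_j\big(\rho(x,z_j)+w_j\big)\Big\},\qquad G=\sum_j\frac A{w_j}.$$
Informally, a learner spends regret $A/w_j$ to find a $w_j$-optimal arm at $z_j$, and afterwards loses about $u(x)$ at $x$.

> **Algorithm 1: Greedy design.** The input is a probability measure $\nu$, a set $D$ with $\nu(D)=1$, and $t>0$. Write $s=s_t(\cdot\,;\nu)$.
> 1. Start with the empty design.
> 2. While $U=\{x\in D:u(x)>16s(x)\}$ is non-empty, choose $z\in U$ with $s(z)\le2\inf_U s$ and add the pair $(z,s(z))$.

When $\nu$ is the empirical measure of $t$ points, $s(x)=\min\{1,\min_k\max(r_k(x),\sqrt{A/k})\}$, where $r_k(x)$ is the distance from $x$ to its $k$-th nearest neighbour.

We use the anytime MOSS algorithm of Degenne and Perchet (2016). On any $A$-armed stochastic bandit with rewards in $[0,1]$, its expected regret after $T$ rounds is at most $C\sqrt{AT}$, for all $T$.

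> **Algorithm 2: The Voronoi policy.** Play any arm in round 1. For $N=1,2,4,\dots$:
> 1. Run Algorithm 1 with $t=N$, $D=\{X_1,\dots,X_N\}$ and the empirical measure of these points.
> 2. Assign each $x$ with $u(x)<1$ to the first $j$ for which $u(x)=\rho(x,z_j)+w_j$. This defines cells $V_j$.
> 3. In rounds $N+1,\dots,2N$, run a fresh copy of anytime MOSS in each cell. Outside the cells play any arm.

**Theorem 1.** *Let $\pi$ be the Voronoi policy. There are universal constants $C_1,C_2$ such that, for every separable metric space, every $\mu$, every $A\ge2$ and every $n$,*
$$R_n^*(\mu)\le R_n(\pi;\mu)\le C_1S_n(\mu)\le C_2\,n\sum_{m>n}\frac{R_m^*(\mu)}{m^2}.$$
*In particular, if $R_m^*(\mu)\le Bm^\gamma$ for all $m$, where $\gamma<1$, then $R_n(\pi;\mu)\le C_2Bn^\gamma/(1-\gamma)$ for all $n$.*

The last inequality in the display is the main one, and follows from Theorem 4 in Section 4. The remaining details are in Appendix A.

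### 3.2 k-Nearest Neighbour UCB

We recall the algorithm of Reeve, Mellor and Brown (2018), taking their parameters to be $\theta=2$ and $\varphi\equiv1$. It first plays each arm once. In a later round $t$, consider the $k$ past covariates nearest to $X_t$, with ties broken by time. Let $r_{t,k}$ be the largest of their distances from $X_t$. Let $N^a_{t,k}$ count those at which arm $a$ was played, and let $\hat f^a_{t,k}$ be the mean reward of those plays. Put
$$U^a_{t,k}=\sqrt{2\log t/N^a_{t,k}}+r_{t,k},$$
which is infinite if $N^a_{t,k}=0$. For each arm the algorithm selects the $k$ that minimises $U^a_{t,k}$. It then plays an arm maximising $\hat f^a_{t,k}+U^a_{t,k}$.

**Theorem 2.** *Let $\pi$ be $k$-NN UCB and let $\mu$ be arbitrary. Take $\alpha\in[0,1]$ and $C_\alpha\ge1$.*

1. *For all $n$, $R_n(\pi;\mu)\le C\sqrt{L_n}\,S_n(\mu)$.*
2. *If $\mu$ is finite-dimensional with exponent $\kappa$, then for all $n\ge2$,*
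$$R_n(\pi;\mu,\alpha,C_\alpha)\le C\kappa^4L_n^6\;R_n^*(\mu,\alpha,192C_\alpha).$$
3. *If $\mu$ is not finite-dimensional, then $R_n^*(\mu,\alpha,C_\alpha)$ is not $O(n^\gamma)$ for any $\gamma<1$.*

*Consequently, for every $\mu$ and every $\alpha\in[0,1]$,*
$$\sup_{C_\alpha}\limsup_{n\to\infty}\frac{\log R_n(\pi;\mu,\alpha,C_\alpha)}{\log n}=\sup_{C_\alpha}\limsup_{n\to\infty}\frac{\log R_n^*(\mu,\alpha,C_\alpha)}{\log n}.$$

The proof is in Appendix C. Proposition 1 in Section 5 shows that part 2 fails for every policy when $\alpha>1$.

### 3.3 k-Nearest Neighbour regression

Consider $n$ labelled examples with responses in $[0,1]$ and a 1-Lipschitz regression function $f$. Let $e_n^*(\mu)$ be the minimax risk in $L^1(\mu)$ when $\mu$ is known. In the spirit of Kpotufe (2011), let $\hat f_n(x)$ be the $k$-NN average, with $k$ chosen to minimise $k^{-1/2}+r_k(x)$.

**Theorem 3.** *For every $\mu$, $f$ and $n$, we have $\ \mathbb E\int|\hat f_n-f|\le C\sum_{m>n}e_m^*(\mu)/m$.*

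The proof is in Appendix A.

## 4 Regret analysis

Fix $\mu$. The *cost* of a design at time $t$ is $t\int u+G$. Let $F(t)$ be the infimum of the cost over all designs. Pairs with $w_j\ge1$ can be deleted without changing $u$, so $\min\{t,A\}\le F(t)\le t$.

**Theorem 4.** *For all $t>0$ we have $S_t(\mu)/8\le F(t)\le24S_t(\mu)$. For all positive integers $n<N$,*
$$\frac{F(n)}n\le\frac{F(N)}N+1024\sum_{m=n+1}^N\frac{R_m^*(\mu)}{m^2},$$
*and $F(N)/N\to0$ as $N\to\infty$.*

The cost has a bias term $t\int u$ and an exploration term $G$. On a general space the bias term is not a lower bound on the regret. We show instead that the exploration term of a nearly optimal design always is one. The bias at time $n$ is then recovered by summing the exploration terms at later times.

We need three lemmas. The first adapts the greedy method for facility location of Mettu and Plaxton (2003); see also Bădoiu et al. (2005).

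**Lemma 1.** *Algorithm 1 terminates. Its output satisfies $u\le16s$ on $D$ and $G\le8t\int s\,d\nu$.*

*Proof.* A chosen point $z$ has $s(z)<1/16$. The ball $B_z=B(z,2s(z))$ therefore has $\nu(B_z)\ge A/(4t\,s(z)^2)\ge A/t$.

Suppose $z'$ was chosen before $z$. Since $u$ only decreases, $z$ belonged to $U$ at that time, and so $s(z')\le2s(z)$. If $B_z$ met $B_{z'}$, then $u(z)\le\rho(z,z')+s(z')\le8s(z)$, and $z$ could not have been chosen. Thus the balls are disjoint, and the algorithm terminates.

Suppose $y\in D\cap B_z$ and $s(y)<s(z)/2$. Then $y\notin U$ when $z$ is chosen, so at that time $u(z)\le2s(z)+16s(y)\le10s(z)$. This is again impossible. Hence $s\ge s(z)/2$ on $D\cap B_z$, and
$$\frac A{s(z)}\le4t\,s(z)\,\nu(B_z)\le8t\int_{B_z}s\,d\nu.$$
Summing over the disjoint balls gives the bound on $G$. ∎

A *family of bumps* is a finite family of non-negative 1-Lipschitz functions, no two of which are positive at the same point.

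**Lemma 2.** *Let $(h_j)$ be a family of bumps with values in $[0,1]$. For every policy there is a distribution with marginal $\mu$, satisfying Assumption 1 and having $\Delta=\frac14\sum_jh_j$, on which the regret is at least*
$$\frac1{64}\sum_j\min\Big\{n,\frac A{\int h_j^2}\Big\}\int h_j.$$

*Proof.* See Appendix B. ∎

Call a design *$m$-efficient* if all its weights $w_j$ are less than 1 and its cost at time $m$ is at most $F(m)+1/2$. The next lemma is the key step. Perturbing one centre of an optimal configuration is a familiar device in quantisation theory (Graf et al., 2012). Here we perturb the weights, in both directions. One direction shows that each cell carries a bump large enough to matter, and the other shows that this bump is too small to detect.

**Lemma 3.** *For every $m$-efficient design there is a family of bumps $(h_j)$ with*
$$h_j\le\frac{w_j}2,\qquad\mu(h_j>0)\le\frac{3A}{mw_j^2},\qquad\int h_j\ge\frac A{8mw_j}.$$
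*In particular, $m\int h_j^2\le A$ for each $j$, and $m\sum_j\int h_j\ge G/8$.*

*Proof.* Let $v_j(x)=\rho(x,z_j)+w_j$, and let $u_{-j}$ be the uncertainty of the design with pair $j$ deleted. Put
$$b_j=(u_{-j}-v_j)_+,\qquad h_j=\tfrac12\min\{b_j,w_j\}.$$
The function $b_j$ is 2-Lipschitz. It is positive only where $v_j$ is strictly smaller than every other $v_i$. Hence $(h_j)$ is a family of bumps. Note also that $1/2\le A/(4w_j)$.

Replace $w_j$ by $2w_j$. This raises $u$ by exactly $\min\{b_j,w_j\}=2h_j$ and lowers $G$ by $A/(2w_j)$. The cost cannot fall by more than $1/2$, so
$$2m\int h_j\ge\frac A{2w_j}-\frac12\ge\frac A{4w_j}.$$

Now replace $w_j$ by $w_j/2$ instead. This lowers $u$ by $w_j/2$ on $\{h_j>0\}$, raises it nowhere, and raises $G$ by $A/w_j$. Therefore
$$\frac{mw_j}2\,\mu(h_j>0)\le\frac A{w_j}+\frac12\le\frac{5A}{4w_j}.\qquad∎$$

*Proof of Theorem 4.* Lemma 1 with $\nu=\mu$ and $D=\mathcal X$ gives $F(t)\le24S_t(\mu)$.

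For the reverse comparison, take any design and write $s=s_t(\cdot\,;\mu)$. Suppose $s(x)>8u(x)$. Then $u(x)=\rho(x,z_j)+w_j$ for some $j$, and $8r<s(x)\le16r$ for some $r=2^iw_j$ with $i\ge0$. It follows that $x\in B(z_j,2r)\subseteq B(x,4r)$. The last ball has mass less than $A/(16tr^2)$, because $4r<s(x)$. The points associated with a given pair $(j,i)$ thus contribute at most $A/r$ to $t\int s$. Summing over $i$ and $j$ gives $S_t(\mu)\le8t\int u+2G$, and so $S_t(\mu)\le8F(t)$.

Let $\Gamma_m$ be the supremum of $G$ over $m$-efficient designs. By Lemmas 2 and 3,
$$\Gamma_m\le512\,R_m^*(\mu).\tag{2}$$
For $m\ge2$, evaluating an $m$-efficient design at time $m-1$ gives
$$\frac{F(m-1)}{m-1}\le\int u+\frac G{m-1}=\frac{m\int u+G}m+\frac G{m(m-1)}.$$
Letting the cost at time $m$ tend to $F(m)$, we obtain
$$\frac{F(m-1)}{m-1}-\frac{F(m)}m\le\frac{2\Gamma_m}{m^2}.\tag{3}$$
Summing (3) and applying (2) proves the displayed inequality.

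Finally, by separability, finitely many balls of radius $\varepsilon$ cover all but $\varepsilon$ of the mass. Their centres, each with weight $\varepsilon$, form a design with $\int u\le3\varepsilon$. Hence $\limsup_NF(N)/N\le3\varepsilon$ for every $\varepsilon>0$. ∎

## 5 The value of knowing the marginal

Theorem 1 compares the regret at horizon $n$ with the benchmark at all later horizons. This is necessary, because at a single horizon the benchmark is governed by a different geometric quantity. Define
$$\mathrm{Sep}_n(\mu)=\sup\sum_j\min\Big\{n\delta\,\mu(K_j),\frac A\delta\Big\}.$$
The supremum is over $\delta\in(0,1]$ and finite families of Borel sets $K_j$ at pairwise distance at least $\delta$. This is a relative of the separation distance of Gromov (1999).

**Theorem 5.** *For every $\mu$ and $n\ge2$,*
$$c\,L_n^{-1}\,\mathrm{Sep}_n(\mu)\le R_n^*(\mu)\le C\,L_n^4\,\mathrm{Sep}_n(\mu).$$

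A learner who does not know $\mu$ may be unable to find the separated sets. For the next theorem, let $A=2$ and let $\mathcal X$ be the space of null sequences with the supremum norm. Let $\psi:[1,\infty)\to(0,1]$ satisfy $\psi(1)=1$ and $\psi(2x)\ge\psi(x)/K$ for some constant $K$, and suppose $x^{3/4}\psi(x)$ is non-increasing. Let $\mathcal M(\psi,B)$ be the set of marginals with $R_m^*(\mu)\le Bm\,\psi(L_m)$ for all $m$.

**Theorem 6.** *There is $B_0=B_0(K)$ such that, for all $B\ge B_0$ and all $n$,*
$$\inf_\pi\sup_{\mu\in\mathcal M(\psi,B)}R_n(\pi;\mu)\ \asymp\ n\min\Big\{1,\int_{L_n}^\infty\psi(x)\,dx\Big\},$$
*with constants depending only on $B$ and $K$. Moreover, for every $n$ and every policy $\pi$ there is a marginal with $R_n^*(\mu)\le C\sqrt n$ and $R_n(\pi;\mu)\ge n/32$.*

For $p>1$, regret $n/(\log n)^p$ with a known marginal thus becomes $n/(\log n)^{p-1}$ with an unknown one. At $p=1$ it becomes linear.

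There is a second threshold, in the margin parameter. Every measure on $[0,1]$ is finite-dimensional with exponent 1, so the following result rules out part 2 of Theorem 2 for $\alpha>1$.

**Proposition 1.** *Let $A=2$, $\alpha>1$ and $C'\ge4^\alpha$. There is $c=c(\alpha,C')>0$ such that, for all large $n$ and every policy $\pi$, some marginal $\mu$ on $[0,1]$ satisfies*
$$R_n(\pi;\mu,\alpha,4^\alpha)\ge c\,n^{1/(3+\alpha)}L_n^{-1}\,R_n^*(\mu,\alpha,C').$$

These results are proved in Appendices D and E.

## 6 Examples

Restarting a policy shows that $R_m^*(\mu)\le2(m/n)R_n^*(\mu)$ for $m\ge n$. Theorem 4 then gives $F(n)\le F(Mn)/M+CR_n^*(\mu)\log M$ for integers $M\ge2$. Suppose that $S_n(\mu)\asymp n(A/n)^\beta$ for $n\ge A$, with $\beta>0$. Taking $M$ to be a large constant shows that $R_n^*(\mu)\asymp n(A/n)^\beta$ as well. In such cases the minimax rate is found by evaluating one integral.

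**Heavy tails.** Let $\mu$ have a density of order $(1+|x|)^{-d-b}$ on $\mathbb R^d$, where $b>0$ and $b\ne d/(d+1)$. Then $s_n(x;\mu)\asymp\min\{1,(A(1+|x|)^{d+b}/n)^{1/(d+2)}\}$. Integration gives $\beta=\min\{1/(d+2),\,b/(d+b)\}$.

**Random strings.** Let $\mathcal X=\{0,1\}^{\mathbb N}$, with distance $2^{-k}$ between strings whose longest common prefix has length $k$. Let the symbols be independent Bernoulli variables with parameter $q\le1/2$. Define $\beta\in(0,1/2)$ by
$$q^{1-\beta}+(1-q)^{1-\beta}=2^{1-2\beta}.$$
Partition $\mathcal X$ into the maximal cylinders $I$ for which $4^{-k(I)}\mu(I)<A/n$, where $k(I)$ is the prefix length. For these cylinders $4^{-k(I)}\mu(I)\asymp A/n$, and $s_n\asymp2^{-k(I)}$ on $I$. The equation for $\beta$ gives
$$\sum_I2^{-k(I)}\mu(I)\,\big(4^{-k(I)}\mu(I)\big)^{-\beta}=1.$$
Hence the minimax regret is of order $n(A/n)^\beta$, with constants depending on $q$.

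As $q\to0$ we have $\beta\to1/2$. The dimension assumption of Reeve, Mellor and Brown holds only for $d\ge\log_2(1/q)$, so the corresponding exponent $1/(d+2)$ tends to zero. By Theorem 2, their algorithm nevertheless attains the correct rate up to a factor $\sqrt{L_n}$.

## 7 Discussion

For Lipschitz rewards, knowledge of the marginal never improves a polynomial rate of regret. No condition on dimension, density, tails or doubling is needed for this. The knowledge does have value at logarithmic rates, where its worst-case value is given by the tail sum in Theorem 1.

We have not optimised the logarithmic factors in Theorems 2 and 5. Our policies also take the metric, and hence the smoothness, as given; see Gur et al. (2022) for the obstacles when it is unknown. The lower bound in Theorem 6 truncates a metric, which is not generally possible inside a Hilbert space. We do not know whether the threshold for Hilbert spaces is the same.

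## Appendix A. Proofs of Theorems 1 and 3

Let $\hat s$ be the local radius at time $N$ for the empirical measure of $X_1,\dots,X_N$. We first show that
$$\mathbb E\,\hat s(x)\le5s_N(x;\mu),\qquad\mathbb E[\hat s(X_i)\mid X_i=x]\le5s_N(x;\mu).\tag{4}$$
Write $s=s_N(x;\mu)$. We may assume $s\le1/4$. The number $T$ of sample points in $B(x,2s)$ is binomial with mean at least $A/(4s^2)$. If $T\ge\mathbb ET/4$, then $\hat s(x)\le4s$. By Chebyshev's inequality this fails with probability at most $16/(9\,\mathbb ET)\le4s^2\le s$. This proves the first bound. Conditioning on $X_i=x$ makes $T$ stochastically larger, which proves the second.

*Proof of Theorem 1.* Condition on the first $N$ rounds, and consider rounds $N+1,\dots,2N$. The visits to a cell $V_j$ form an ordinary stochastic bandit. The expected regret against the best fixed arm for that cell is at most
$$C\sqrt{AN\mu(V_j)}\le C\big(N\mu(V_j)w_j+A/w_j\big).$$
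The best fixed arm does at least as well as an arm that is optimal at $z_j$, and such an arm loses at most $2\rho(x,z_j)$ at $x$. Outside the cells $u=1$. The regret in these rounds is therefore at most $C(N\int u+G)$.

If $\hat s(x)<1$, some sample point $y$ has $\rho(x,y)\le\hat s(x)$. Lemma 1 gives $u(x)\le\rho(x,y)+16\hat s(y)\le33\hat s(x)$. The bound $u\le 33\hat s$ is trivial where $\hat s=1$. Lemma 1 also gives $G\le8\sum_{i\le N}\hat s(X_i)$. By (4), the expected regret in these rounds is at most $CS_N(\mu)$.

The first round costs at most $1=S_1(\mu)$. By (1), the sum of $S_N(\mu)$ over powers of two $N\le n$ is at most $4S_n(\mu)$. This proves the second inequality of the theorem. The first is trivial, and the third follows from Theorem 4. ∎

*Proof of Theorem 3.* Take $A=2$ in all definitions. Given the covariates, the expected error at $x$ is at most $\min\{1,\min_k(k^{-1/2}+r_k(x))\}\le2\hat s(x)$. By (4) and Theorem 4, the risk is at most $80F(n)/n$.

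Take the bumps of Lemma 3 for an $m$-efficient design. Consider Bernoulli responses with means $\frac12+\frac14\sum_j\omega_jh_j$, where $\omega_j\in\{0,1\}$. Changing $\omega_j$ from 0 to 1 changes the law of $m$ examples by at most $\frac m4\int h_j^2\le\frac12$ in relative entropy, and hence by at most $\frac12$ in total variation. For uniformly random $\omega$, any estimator therefore has expected error at least $\frac12\cdot\frac12\cdot\frac14h_j(x)$ at each $x$ with $h_j(x)>0$. Thus $e_m^*(\mu)\ge G/(128m)$, and so $\Gamma_m\le128\,m\,e_m^*(\mu)$. Summing (3) completes the proof. ∎

## Appendix B. Lower bound lemmas

*Proof of Lemma 2.* We apply the averaging argument of Auer et al. (2002b) to each bump. Draw $\omega_j\in[A]$ independently and uniformly. Let the rewards be Bernoulli with means
$$f^a=\frac12+\frac14\sum_{j:\,\omega_j=a}h_j.$$
A sum of bumps equals their maximum, so Assumption 1 holds. Also $\Delta=\frac14\sum_jh_j$.

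Fix $j$ and the other coordinates of $\omega$. Put $n_j=\min\{n,\lfloor A/\int h_j^2\rfloor\}$ and take $t\le n_j$. Let $P_a$ be the law of the history before round $t$ when $\omega_j=a$. Let $P_0$ be its law when bump $j$ is omitted. The relative entropy from Bernoulli$(\frac12)$ to Bernoulli$(\frac12+y)$ is at most $4y^2$ for $|y|\le\frac14$. Only one arm is played in each round, so the chain rule gives
$$\sum_a\mathrm{KL}(P_0,P_a)\le\frac{n_j}4\int h_j^2\le\frac A4.$$
The covariate $X_t$ is independent of the history. By Pinsker's and Jensen's inequalities, the probability that $\pi_t=\omega_j$ given $X_t=x$ is at most $1/A+\sqrt{1/8}\le7/8$. The average regret incurred on $\{h_j>0\}$ is thus at least $n_j\int h_j/32$. Finally, $n_j\ge\frac12\min\{n,A/\int h_j^2\}$. Summing over $j$ proves the lemma. ∎

For a bump $b$ and $w\in(0,1]$, define
$$\mathrm{val}_n(b,w)=\mu(b\ge2w)\,\min\Big\{nw,\frac A{w\,\mu(b>0)}\Big\}.$$

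**Lemma 4.** *Let $\alpha\in[0,1]$, and let $(b_j)$ be a family of bumps with $\sum_j\mu(b_j>0)\le C_\alpha w^\alpha/4$. Then*
$$R_n^*(\mu,\alpha,C_\alpha)\ge\frac1{64}\sum_j\mathrm{val}_n(b_j,w).$$

*Proof.* Let $b=\sum_jb_j$ and $v=\mu(b>0)$, which we may assume is positive. The function $\tau\mapsto\mu(0<b\le\tau)-\tau v/w$ is upper semicontinuous on $[0,\infty)$. It vanishes at 0 and is negative beyond $w$, so it has a maximiser $\tau\in[0,w]$. For this $\tau$,
$$\mu(\tau<b\le\tau+y)\le yv/w\quad\text{for all }y>0.$$
Apply Lemma 2 to $h_j=\min\{(b_j-\tau)_+,w\}$. The resulting distributions satisfy
$$\mu(0<\Delta<\delta)\le v\min\{1,4\delta/w\}\le4v(\delta/w)^\alpha\le C_\alpha\delta^\alpha.$$
The claim follows because $\int h_j\ge w\,\mu(b_j\ge2w)$ and $\int h_j^2\le w^2\mu(b_j>0)$. ∎

Taking the single bump $b\equiv2$ and $w=1$ gives
$$R_n^*(\mu,\alpha,C_\alpha)\ge\min\{n,A\}/64\quad\text{whenever }C_\alpha\ge4.\tag{5}$$

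The next lemma uses region growing (Leighton and Rao, 1999).

**Lemma 5.** *Let $\ell\ge1$ be an integer and $\eta\in(0,1]$. Let the sets $K_j$ have mass greater than $2^{-\ell}$ and pairwise distances at least $\eta$. Put $w=\eta/(4\ell)$. There is a family of bumps such that $b_j$ is positive only within distance $\eta/2$ of $K_j$, and*
$$\mathrm{val}_n(b_j,w)\ge\min\{nw\,\mu(K_j),\ A/(2w)\}.$$

*Proof.* Let $g(\tau)=\mu\{x:\rho(x,K_j)\le\tau\}$. Since $g(0)>2^{-\ell}$ and $g\le1$, some $\tau\in\{0,2w,\dots,2(\ell-1)w\}$ has $g(\tau+2w)\le2g(\tau)$. Put $b_j=(\tau+2w-\rho(\cdot,K_j))_+$. These functions form a family of bumps, because $\tau+2w\le\eta/2$. Moreover $\mu(b_j\ge2w)=g(\tau)\ge\mu(K_j)$ and $\mu(b_j>0)\le2g(\tau)$. ∎

## Appendix C. Proof of Theorem 2

Write $L=L_n$. We begin with the local estimate of Reeve, Mellor and Brown (2018), and include its short proof.

Call a round $t>A$ *good* if $|\hat f^a_{t,k}-f^a(X_t)|\le U^a_{t,k}$ for all $a$ and $k$. Condition on all the covariates, which fixes the sets of neighbours. For given $a$, $k$ and $N$, sum the noise over the first $N$ plays of $a$ among the $k$ neighbours. By the Azuma–Hoeffding inequality, this sum exceeds $\sqrt{2N\log t}$ in absolute value with probability at most $2t^{-4}$. The bias is at most $r_{t,k}$. So round $t$ fails to be good with probability at most $2At^{-2}$. Counting the first $A$ rounds, the rounds that are not good contribute at most $\min\{n,A+2\}$ to the regret.

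In a good round, $\Delta^{\pi_t}(X_t)\le2\min_kU^{\pi_t}_{t,k}$. Suppose that $X_t$ lies in a set $Q$, and that the arm $\pi_t$ has been played $N\ge1$ times before with covariates in $Q$. Taking $k$ to be the number of past covariates within distance $\mathrm{diam}(Q)$ of $X_t$ gives
$$\Delta^{\pi_t}(X_t)\le2\sqrt{2L/N}+2\,\mathrm{diam}(Q).\tag{6}$$

### C.1 Part 1

Fix a design. Rounds with $\Delta^{\pi_t}(X_t)\le16u(X_t)$ contribute at most $16n\int u$. In any other good round, $u(X_t)=\rho(X_t,z_j)+w_j$ for some $j$, and $16r<\Delta^{\pi_t}(X_t)\le32r$ for some $r=2^iw_j<1/16$ with $i\ge0$. Then $X_t\in B(z_j,2r)$.

By (6), there are at most $1+L/(8r^2)$ such rounds for each arm and each pair $(j,i)$. They cost at most $5L/r$ in total. Summing over the arms, $j$ and $i$ gives $10LG$. Hence
$$R_n(\pi;\mu)\le\min\{n,A+2\}+16LF(n/L)\le18LF(n/L).$$
By Theorem 4 and (1), this is at most $C\sqrt L\,S_n(\mu)$. ∎

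### C.2 Part 2

Fix a distribution in the class. Choose points $z_1,\dots,z_M$, with $M\le(64n)^\kappa$, whose balls of radius $1/(64n)$ cover all but $1/n$ of the mass. Put $\ell=\lceil\log_2(nM)\rceil\le C\kappa L$.

Fix $\delta=2^{-i}\in[1/n,1/2]$. We bound the regret from good rounds with $\delta<\Delta^{\pi_t}(X_t)\le2\delta$. Let
$$E=\{x:\delta<\Delta^a(x)\le2\delta\text{ for some }a\}.$$
Each $\Delta^a$ is 2-Lipschitz, so $0<\Delta<3\delta$ on the open $\delta/4$-neighbourhood of $E$. This neighbourhood therefore has mass at most $v:=3C_\alpha\delta^\alpha$.

*Step 1: cells and cores.* Let $\eta=\delta/(64\ell)$. Process the points $z_j$ in order, writing $W$ for the part of $\mathcal X$ not yet removed. If $\mu(W\cap B(z_j,\delta/64))\le1/(nM)$, remove this set and discard it. Otherwise its mass exceeds $2^{-\ell}$, so some $r\in[\delta/64,\delta/32-\eta]$ satisfies
$$\mu(W\cap B(z_j,r+\eta))\le2\mu(W\cap B(z_j,r)).$$
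In that case define the cell $Q_j=W\cap B(z_j,r+\eta)$ and its core $K_j=W\cap B(z_j,r)$, and remove $Q_j$.

The cells have diameter at most $\delta/16$ and cover all but $2/n$ of the mass. The cores have mass greater than $2^{-\ell}$ and pairwise distances at least $\eta$. From now on we keep only the cells that meet $E$. By (6), each arm is played in each cell at most $12L/\delta^2$ times in the rounds under consideration. The regret at this scale is thus at most
$$4\delta+\sum_jT_j,\qquad T_j=\min\{2n\delta\,\mu(Q_j),\ 24AL/\delta\}.$$

*Step 2: light cells.* Apply Lemma 5 to the cores. This gives bumps $b_j$ with $w=\delta/\Lambda$, where $\Lambda=256\ell^2$. Since $\mu(Q_j)\le2\mu(K_j)$, we have $T_j\le48L\Lambda\,\mathrm{val}_n(b_j,w)$.

Every set $\{b_j>0\}$ lies within distance $\delta/8$ of $E$. These sets have total mass at most $v\le12\Lambda v_0$, where $v_0=C_\alpha w^\alpha/4$. Call $j$ *light* if $\mu(b_j>0)\le v_0$, and *heavy* otherwise. Merge the light indices into groups of mass at most $v_0$ until no two groups can be merged. All groups but one then have mass greater than $v_0/2$, so there are at most $25\Lambda$ groups. Applying Lemma 4 to each group gives
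$$\sum_{j\text{ light}}T_j\le CL\Lambda^2R_n^*(\mu,\alpha,C_\alpha).$$

*Step 3: heavy cells.* There are at most $12\Lambda$ heavy indices, and each has $T_j\le24L\min\{n\delta v,A/\delta\}$. Suppose there is at least one. Consider the single bump $b=(\delta/4-\rho(\cdot,E))_+$, and put $w'=\delta/16$. Then
$$\mu(b>0)\le v\le192C_\alpha(w')^\alpha/4,\qquad\mu(b\ge2w')\ge v_0\ge v/(12\Lambda).$$
Lemma 4 gives $R_n^*(\mu,\alpha,192C_\alpha)\ge c\Lambda^{-1}\min\{n\delta v,A/\delta\}$. Hence
$$\sum_{j\text{ heavy}}T_j\le CL\Lambda^2R_n^*(\mu,\alpha,192C_\alpha).$$

There are at most $2L$ scales. Gaps below the smallest scale contribute at most 2. By (5), this contribution, the terms $4\delta$ and the rounds that are not good add at most $CR_n^*(\mu,\alpha,192C_\alpha)$. Since $\Lambda^2\le C\kappa^4L^4$, part 2 follows. ∎

### C.3 Part 3

Suppose $R_m^*(\mu,\alpha,C_\alpha)=O(m^\gamma)$ for some $\gamma<1$. We show that $\mu$ is finite-dimensional.

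Take a non-empty $m$-efficient design and the bumps $h_j$ from Lemma 3. Put $p_j=A/(mw_j^2)$ and $g=G/m=\sum_jp_jw_j$. The three bounds in that lemma imply
$$\mu(h_j>0)\le3p_j,\qquad\mu(h_j\ge w_j/48)\ge p_j/8.$$
In particular $\sum_jp_j\le8$. The indices with $w_j\ge g/16$ therefore satisfy $\sum p_j\ge\sum p_jw_j\ge g/2$, and each of them has $p_j\le256A/(mg^2)$.

Let $w=g/1536$. If $g^3\ge CA/m$ for a large enough $C$, each of these indices has $3p_j\le w/8$. We can then select some of them so that $w/8\le\sum3p_j\le w/4$. Each selected index has $w_j\ge96w$, and so $\mathrm{val}_m(h_j,w)\ge mwp_j/8$. Lemma 4 yields $R_m^*(\mu,\alpha,C_\alpha)\ge cmg^2$. In all cases, therefore,
$$\frac{\Gamma_m}m\le C\sqrt{\frac{R_m^*(\mu,\alpha,C_\alpha)}m}+C\Big(\frac Am\Big)^{1/3}=O(m^{-\varepsilon})$$
for some $\varepsilon>0$.

Summing (3) gives $F(n)/n=O(n^{-\varepsilon})$. An $n$-efficient design thus has at most $n$ centres and satisfies $\int u=O(n^{-\varepsilon})$. Take $n=\lceil m^{3/\varepsilon}\rceil$. For large $m$, Markov's inequality shows that the balls of radius $1/m$ about its centres cover all but $1/m$ of the mass. By separability, the finitely many remaining values of $m$ are handled by increasing $\kappa$. ∎

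## Appendix D. Proof of Theorem 5

Put $\ell=\lceil\log_2n\rceil$. Taking the single set $\mathcal X$ shows that $\mathrm{Sep}_n(\mu)\ge\min\{n,A\}$.

*Lower bound.* Take $\delta$ and a family $(K_j)$. Merging two sets of mass at most $1/n$ leaves the sum defining $\mathrm{Sep}_n$ unchanged, because $2/n\le A/(n\delta^2)$. After repeated merging at most one such set remains, and it contributes at most 1. Apply Lemma 5 to the other sets. Then apply Lemma 4 and (5) with $\alpha=0$ and $C_\alpha=4$.

*Upper bound.* We may assume $A<n$. Call a set $Q$ *$\delta$-concentrated* if every 1-Lipschitz function takes values in some closed interval of length $\delta$ on $Q$, outside a subset of mass at most $\mu(Q)/n$. We decompose $\mathcal X$ by recursive cutting, as in the expander decomposition of a graph (Kannan et al., 2004).

Suppose $\mu(Q)>1/n$, and a function $f$ shows that $Q$ is not $\delta$-concentrated. After a shift and possibly a change of sign, $f$ has median zero on $Q$, and $g(\tau)=\mu(Q\cap\{f>\tau\})$ satisfies
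$$g(0)\le\mu(Q)/2,\qquad g(\delta/2)>\mu(Q)/(2n).$$
Let $\eta=\delta/(4\ell^2)$. Since $(1+\frac1{2\ell})^{2\ell^2}\ge n$, some $\tau\in[0,\delta/2-\eta]$ has $g(\tau)\le(1+\frac1{2\ell})g(\tau+\eta)$. Replace $Q$ by the two pieces $Q\cap\{f\le\tau\}$ and $Q\cap\{f>\tau+\eta\}$. Set the rest of $Q$ aside, and charge its mass uniformly to the second piece.

Continue until every piece is $\delta$-concentrated or has mass at most $1/n$. The process ends, since each piece created has mass at least $1/(2n^2)$. The final pieces are at pairwise distance at least $\eta$. Each time a point is charged, the mass of its piece is at least halved. It is therefore charged at most $\ell$ times, at rate at most $1/(2\ell)$. So at most half of the starting mass is set aside.

Start from $\mathcal X$ and repeat the process on the part set aside, running it $\ell$ times in all. This gives disjoint cells covering all but $1/n$ of the mass, with
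$$\sum_Q\min\{n\delta\,\mu(Q),A/\delta\}\le\ell\,\frac\delta\eta\,\mathrm{Sep}_n(\mu)=4\ell^3\,\mathrm{Sep}_n(\mu).\tag{7}$$

Do this for each $\delta\in\{1,\frac12,\dots,2^{-\ell}\}$. Call a cell *large* if $n\delta^2\mu(Q)\ge A$. Large cells are $\delta$-concentrated, and there are none at the finest scale. Assign each $x$ to the large cell of smallest scale $\delta(x)$ that contains it. If there is no such cell, leave $x$ unassigned and put $\delta(x)=1$. An assigned point lies in no large cell at scale $\delta(x)/2$, and an unassigned point lies in none at scale 1. Thus (7) gives
$$n\int\delta(x)\,d\mu(x)+\sum_\delta\ \sum_{Q\text{ large}}\frac A\delta\le C\ell^4\,\mathrm{Sep}_n(\mu).\tag{8}$$

Run anytime MOSS on the set $V_Q$ of points assigned to each large cell $Q$, and play arbitrarily elsewhere. Outside a subset of $Q$ of mass at most $A\mu(Q)/n$, every $f^a$ varies by at most $\delta$, so some fixed arm loses at most $2\delta$. The regret on $V_Q$ is therefore at most
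$$C\big(n\delta\,\mu(V_Q)+A/\delta\big)+A\mu(Q).$$
The terms $A\mu(Q)$ sum to at most $(\ell+1)A\le(\ell+1)\mathrm{Sep}_n(\mu)$. The other terms, and the regret at unassigned points, are bounded by (8). ∎

## Appendix E. Limits of adaptation

### E.1 Proof of Theorem 6

The upper bound follows from Theorem 1 and the trivial bound $n$. For the lower bound we hide two copies of a weighted cube.

*The construction.* Take positive weights $v_1\ge\dots\ge v_J$ whose sum $W$ is at least $32L_nv_1$. Give $H=\{0,1\}^J$ the metric $\rho_H(x,y)=\sum_jv_j|x_j-y_j|$, and let $r=\min\{1,W/8\}$. On $Z=H\times\{1,2\}$, let $\bar\rho$ equal $\min\{r,\rho_H\}$ within each copy of $H$, and $r$ between the copies.

For a bijection $\sigma:Z\to\{1,\dots,|Z|\}$, define
$$\iota_\sigma(z)=\sum_{z'\in Z}\big(r-\bar\rho(z,z')\big)e_{\sigma(z')},$$
where the $e_i$ are the coordinate vectors. This embeds $Z$ isometrically in $\mathcal X$. Let $\mu_\sigma$ be the image of the uniform measure. On copy $a$, let arm $a$ pay $r$ and the other arm pay 0. These reward functions are 1-Lipschitz, and they extend to 1-Lipschitz functions from $\mathcal X$ to $[0,1]$.

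*A policy that does not know $\sigma$.* Let $\sigma$ be uniformly random, and write $X_t=\iota_\sigma(x_t,a_t)$. By Hoeffding's inequality, two independent uniform points of $H$ are closer than $W/4$ with probability at most $\exp(-W/(8v_1))\le e^{-4L_n}$. Hence the event $\mathcal E$ that $x_1,\dots,x_n$ are at pairwise distance at least $2r$ has probability at least $1/2$. This event does not involve the labels $a_t$.

On $\mathcal E$ the vectors $X_t$ have disjoint supports, and all have the same multiset of non-zero entries. Their joint law under a random $\sigma$ is therefore the same for every sequence $(x_t,a_t)_{t\le n}$ in $\mathcal E$. Given $\mathcal E$, the labels are thus independent, uniform, and independent of the covariates. Earlier rewards reveal only earlier labels. The policy errs in each round with conditional probability $1/2$, and so for some $\sigma$,
$$R_n(\pi;\mu_\sigma)\ge nr/4.\tag{9}$$

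*The weights.* Put $\ell=\lceil32L_n\rceil$ and $v_j=\psi(\max\{j,\ell\})$. Then $W\ge32L_nv_1$ whenever $J\ge\ell$. Since $\psi(L_n)\le K^6\psi(\ell)$, we have $\int_{L_n}^\infty\psi(x)\,dx\le(K^6+1)\sum_{j\ge1}v_j$. For $J$ large enough, (9) gives the required lower bound. It remains to check that $\mu_\sigma\in\mathcal M(\psi,B_0)$.

*A policy that knows $\sigma$.* Let $f$ be 1-Lipschitz on one copy of $H$, with Walsh coefficients $\hat f(S)$. Flipping coordinate $j$ changes $f$ by at most $v_j$, so
$$\sum_{S\ni j}\hat f(S)^2\le v_j^2\le\psi(j)^2.\tag{10}$$
Given a horizon $m$, let $D=\max\{1,\lfloor L_m/12\rfloor\}$. Put $\theta_j=2\log(j/D)$ for $j>D$ and $\theta_j=0$ otherwise. Let $\mathcal S=\{S:\sum_{j\in S}\theta_j\le D\}$. Then
$$|\mathcal S|\le e^D\prod_j(1+e^{-\theta_j})\le e^{3D}\le Cm^{1/4}.$$
By (10) and the monotonicity of $x^{3/4}\psi(x)$,
$$\sum_{S\notin\mathcal S}\hat f(S)^2\le\frac1D\sum_j\theta_j\psi(j)^2\le\frac{2\psi(D)^2}D\sum_{j>D}\Big(\frac Dj\Big)^{3/2}\log\frac jD\le C\psi(D)^2.$$

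Play each arm $\lceil\sqrt m\rceil$ times. Use empirical averages to estimate its coefficients on the $2|\mathcal S|$ normalised Walsh functions of the two copies, and then play greedily. Each estimate has variance at most $m^{-1/2}$. The expected $L^2(\mu_\sigma)$ error for each arm is thus at most $C(\psi(D)+m^{-1/8})$, and
$$R_m^*(\mu_\sigma)\le Cm\big(\psi(D)+m^{-1/8}\big).$$
We have $\psi(D)\le K^5\psi(L_m)$ and $\psi(x)\ge K^{-1}x^{-\log_2K}$. Hence $R_m^*(\mu_\sigma)\le B_0m\,\psi(L_m)$, with $B_0$ depending only on $K$.

*The last assertion.* Take $J=32n$ and $v_j=1/J$. Then $r=1/8$, and (9) gives regret at least $n/32$. By the first inequality in (10), every 1-Lipschitz function has variance at most $1/J$ on each copy. Running anytime MOSS on each copy gives $R_n^*(\mu_\sigma)\le C\sqrt n$. ∎

### E.2 Proof of Proposition 1

In this proof constants may depend on $\alpha$ and $C'$. We use the fact that UCB on a two-armed bandit with gap $g>0$ has regret at most $CL_n/g$ (Auer et al., 2002a).

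Put $\delta=n^{-1/(3+\alpha)}$ and $p=\delta^\alpha$, so that $np=\delta^{-3}$. Let $\mu_0$ give mass $1-p$ to the point 0 and mass $p$ to the point 1. Let $\mu_1=(1-n^{-3})\mu_0+n^{-3}\mathrm{Leb}$.

Under $\mu_0$, the margin assumption forces the gap at each atom to be zero or at least $c\delta$. Running UCB at each atom gives $R_n^*(\mu_0,\alpha,C')\le CL_n/\delta$.

Under $\mu_1$, suppose that $f^1-f^2$ vanishes somewhere but not everywhere. Then $\mathrm{Leb}(0<\Delta<y)\ge y/2$ for small $y$, which contradicts $\alpha>1$. So either the arms have the same means, or one arm is better everywhere and has gap at least $c$ at 0. UCB which ignores the covariates gives $R_n^*(\mu_1,\alpha,C')\le CL_n$.

Now take Bernoulli rewards with $f^1=\frac12$. Let $f^2_\pm$ be linear, with value $\frac14$ at 0 and $\frac12\pm\delta$ at 1. The instances $(\mu_1,f^2_-)$ and $(\mu_0,f^2_+)$ satisfy the margin assumption with constant $4^\alpha$. If the regret on the first exceeds $1/(256\delta)$, the claim holds with $\mu=\mu_1$.

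Otherwise, let $T$ count the plays of arm 2 at the point 1. Then $\mathbb ET\le1/(256\delta^2)$ under $(\mu_1,f^2_-)$. Coupling the covariates gives $\mathbb ET\le1/(256\delta^2)+1$ under $(\mu_0,f^2_-)$. The relative entropy from this instance to $(\mu_0,f^2_+)$ is at most $16\delta^2\,\mathbb ET\le1/8$ for large $n$. The total variation distance between the histories is therefore at most $1/4$.

Comparing round by round, the expected value of $T$ under $(\mu_0,f^2_+)$ is at most $1/(256\delta^2)+1+np/4\le np/2$. The regret there is at least $np\delta/2=\delta^{-2}/2$, and the claim holds with $\mu=\mu_0$. ∎
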